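# Finite-dimensional filters and total variation ergodicity for general hidden Markov models

Claude

*Autonomous unpublished manuscript*

The likelihood theory of a hidden Markov model with a continuous state space can be built on an extended Markov chain, two of whose coordinates are prediction filters. We ask when this chain is really infinite-dimensional, and when it converges in total variation. The hidden chain may have any kernel satisfying a two-sided Doeblin condition, and the observations follow a continuous exponential family, as they do under Gaussian noise. We prove that the filter has continuous sufficient statistics of bounded dimension, for some initial law, if and only if it is given by a finite matrix recursion whose coefficients depend on finitely many recent observations. If both filters are of this kind, the extended chain is uniformly ergodic on a closed absorbing set. Otherwise all its transition probabilities are singular with respect to its invariant law.

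*Keywords:* entire functions; exponential families; finite-dimensional filters; hidden Markov models; sufficient statistics; uniform ergodicity

## 1. Introduction

The likelihood of a hidden Markov model is computed by updating the conditional law of the hidden state, known as the prediction filter. With finitely many states, the update is a matrix product followed by a normalization (Baum *et al.* 1970). LeGland and Mevel (2000) studied the Markov chain formed by the state, the observation and the filter. Douc and Matias (2001) carried this approach over to compact state spaces, using an extended chain which contains the filters for both a candidate parameter and the true one.

Douc and Matias draw attention to two features of their chain. It takes values in an infinite-dimensional space, and its geometric ergodicity is obtained for Lipschitz test functions rather than in total variation. Are these features of the method or of the model? The filter might be confined to a curved manifold of finite dimension, as the Kalman filter is, and the usual theory of Harris chains might then apply. The point is a delicate one: Jensen (2010) disputed a claim of Harris recurrence made by Fuh (2006) for a related chain. General ergodic theorems for filters, such as those of Chigansky and van Handel (2010), concern uniqueness of the invariant law and do not settle it.

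Finite-dimensional filters have a long history. In discrete time, Bather (1965), Sawitzki (1981) and Ferrante and Runggaldier (1990) connect them with exponential families under regularity conditions, and Lévine and Pignié (1986) treat noiseless dynamics. Runggaldier and Spizzichino (2001) construct examples. Chaleyat-Maurel and Genon-Catalot (2006) and Papaspiliopoulos and Ruggiero (2014) construct computable filters whose dimension grows with time. In continuous time, Lie algebraic methods give non-existence theorems (Hazewinkel *et al.* 1983; Chaleyat-Maurel and Michel 1984) and a classification for certain diffusions (Yau and Hu 2005). We know of no earlier classification covering all the kernels allowed by Douc and Matias, even under Gaussian noise.

This paper gives one (Theorem 1). For exponential-family observations, *every finite-dimensional filter is linear after a finite delay*. More precisely, given the last $m$ observations, it lies in a vector space of bounded dimension, and $m$ need not exceed the dimension of the filter. No smoothness, symmetry or injectivity of the kernel is assumed. It follows, for example, that a sampled elliptic diffusion on a compact connected manifold, observed through any non-constant continuous function in Gaussian noise, has no finite-dimensional filter. Examples show that the delay, the mixing condition and the exponential family are all needed. The same criterion decides whether the extended chain converges in total variation (Theorem 2).

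The main argument runs as follows. If a finite-dimensional manifold of filters spans an infinite-dimensional space, it has non-zero Wronskians of every order. We show that they are all products of powers of finitely many fixed functions, with exponents growing faster than their exponential types. A limit is then a subharmonic function of zero type which contradicts the Phragmén–Lindelöf principle.

Several ingredients are borrowed. Our selection of derivatives goes back to Riquier (1910); see Griffiths and Harris (1979) for the related geometry. Growth estimates for Wronskians are classical in value distribution theory (Cartan 1933). Bounding the dimension of a filter by the rank of a derivative is standard in realization theory; see Emerson (2026) for a recent use. Restricting a chain to its reachable set to obtain total variation convergence follows Mokkadem (1990) and Meyn and Tweedie (1993, Chapter 7).

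Section 2 contains the classification, its consequences and the examples. Section 3 treats the extended chain. The longer proofs are in the appendices.

## 2. Finite-dimensional prediction filters

Let $\{X_n\}$ be a Markov chain with kernel $Q$ on a compact metric space $\mathbf K$, and let $\gamma$ be a probability measure on $\mathbf K$. Given the chain, the observations $Y_n$ are independent, with densities $g(\cdot|X_n)$ with respect to a $\sigma$-finite measure $\nu$ on a Polish space $\mathcal Y$.

**Assumption 1.** There are $m_0\ge1$ and $0<q_-\le q_+<\infty$ such that $q_-\gamma\le Q^{m_0}(x,\cdot)\le q_+\gamma$ for all $x$.

**Assumption 2.** We have
$$g(y|x)=g_0(y)\exp\{T(y)\cdot h(x)-h_0(x)\},$$
where $g_0>0$, $T:\mathcal Y\to\mathbb R^p$, $h:\mathbf K\to\mathbb R^p$ and $h_0$ are measurable, and $h,h_0$ are bounded. The image of $g_0\,d\nu$ under $T$ has a Lebesgue density which is bounded away from zero on some ball.

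After an affine change of $T$, we take this ball to be the unit ball. We write $T_n=T(Y_n)$.

**Remark 1.** For a fixed parameter, Assumption 1 is the mixing condition of Douc and Matias (2001) in its weaker, multi-step form. Assumption 2 covers both of their observation models. With Gaussian $B_n$, take $T(y)=y$ for $Y_n=H(X_n)+B_n$ with $H$ bounded. Take $T(y)=y^2$ for $Y_n=H(X_n)B_n$ with $|H|$ bounded away from $0$ and $\infty$.

Let $\mathbf S^+$ be the set of probability densities in $L_1(\gamma)$, and let $\mathcal H=L_2(\gamma)$, with norm $\|\cdot\|$. Denote by $Q^\dagger f$ the density of $(f\gamma)Q$. An element $w=t_1\cdots t_n$ of $\mathbf W_n=(\mathbb R^p)^n$ is called a *word* of length $|w|=n$, and juxtaposition of words means concatenation. Put
$$L_tf=Q^\dagger(e^{t\cdot h-h_0}f),\qquad L_w=L_{t_1}\cdots L_{t_n},\qquad \Phi_wf=\frac{L_wf}{\int L_wf\,d\gamma}.$$
The prediction filter with initial density $\zeta$ is $f_n^\zeta=\Phi_{T_{n-1}\cdots T_0}\zeta$. Thus the most recent observation stands on the left.

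Null sets of words are taken with respect to Lebesgue measure. We often use the fact that finitely many vectors, depending analytically on a point of a connected open subset of $\mathbb R^N$, attain their maximal rank outside a closed null set. Constants $C<\infty$ and $\rho<1$ may change from line to line.

### 2.1. Dimension and rank of the prediction filter

The first lemma is proved in Appendix A. Assumptions 1 and 2 are in force throughout Sections 2.1–2.3.

**Lemma 1.** *The map $w\mapsto L_w$ on $\mathbf W_n$ extends to an entire function of exponential type, with values in the bounded operators on $L_1(\gamma)$ and on $\mathcal H$. Moreover, for $|c|\ge m_0$:*

(i) *$L_c$ is compact on $\mathcal H$ and bounded from $L_1(\gamma)$ to $\mathcal H$, and $\sup_{f\in\mathbf S^+}\|\Phi_bf-\Phi_cf\|\to0$ as $b\to c$.*

(ii) *$\Phi_c$ has a fixed point $f_c\in\mathbf S^+\cap\mathcal H$, and*
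$$\sup_{f\in\mathbf S^+}\|\Phi_c^nf-f_c\|\le C\rho^n,\qquad \|D\Phi_c^n(f_c)\|\le C\rho^n.$$

(iii) *For $f\in\mathbf S^+$, the map $v\mapsto\Phi_{cv}f\in\mathcal H$ has a bounded derivative on $\mathbf W_n$. For $v,v'\in\mathbf W_n$, we have $\frac{d}{dz}\Phi_{c(v+zv')}f\to0$ as $z\to+\infty$.*

By (ii), $\Phi_0$ has a unique fixed point $f_\circ$ in $\mathbf S^+$. Put $\Psi(w)=\Phi_wf_\circ$, so that $\Psi(w0)=\Psi(w)$. Let $\mathbf R$ be the set of all $\Psi(w)$, let $\mathbf A$ be its closure in $L_1(\gamma)$, and let $V\subset\mathcal H$ be the linear span of $\mathbf R$. Each $\Phi_w$ preserves $\mathbf R$ and $\mathbf A$, and each $L_w$ preserves $V$.

**Definition 1.** *The dimension of the filter is $d=\sup_w\operatorname{rank}D\Psi(w)$, the supremum being over words of all lengths. The filter has finite rank with delay $m$ if $\sup_{w\in\mathbf W_m}\dim L_wV<\infty$.*

Finite rank has a concrete meaning. Let $r$ be the last supremum. Choose $\varphi_1,\dots,\varphi_r\in V$ such that the $L_w\varphi_i$ form a basis of $L_wV$ for one, and hence almost every, $w\in\mathbf W_m$. Since $L_{t_0\cdots t_m}V\subset L_{t_0\cdots t_{m-1}}V$, there are $r\times r$ matrices $M(t_0,\dots,t_m)$ such that, almost surely for $n\ge m$,
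$$f_n^{f_\circ}\propto\sum_{i=1}^r\beta_n(i)\,L_{T_{n-1}\cdots T_{n-m}}\varphi_i,\qquad \beta_{n+1}=M(T_n,\dots,T_{n-m})\,\beta_n. \tag{1}$$
Apart from possible negative entries, this is the recursion for a finite-state model when $m=0$, and for a Markov-switching autoregression of order $m$ (Hamilton 1989) in general.

No other initial density gives a smaller dimension.

**Lemma 2.** *For each integer $k\le d$ there is $n$ such that, for every $\zeta\in\mathbf S^+$, the map $w\mapsto\Phi_w\zeta$ has rank at least $k$ at almost every $w\in\mathbf W_n$.*

**Proof.** Choose $a_0$ at which $a\mapsto\Phi_af_\circ$ has rank at least $k$. This persists if $f_\circ$ is replaced by a nearby element of $\mathcal H$. By Lemma 1(ii), it persists for $\Phi_0^j\zeta$, with $j$ large and independent of $\zeta$. So $w\mapsto\Phi_w\zeta$ has rank at least $k$ at $a_00^j$, and analyticity does the rest. □

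### 2.2. Local coordinates

After a suitable block of observations, all the filters in $\mathbf A$ lie on one analytic manifold.

**Proposition 1.** *Let $w$ be a word, possibly empty, for which $\delta=\sup_v\operatorname{rank}D_v\Psi(wv)$ is finite and positive. There exist a bounded linear map $\pi:\mathcal H\to\mathbb R^\delta$, open balls $O'\subset O\subset\mathbb R^\delta$, and an analytic map $G:O\to\mathcal H$ with values in $\mathbf R$ and $\pi\circ G=\mathrm{id}$. There also exist $n\ge m_0$, a non-empty connected open set $U\subset\mathbf W_n$ of words with letters in the unit ball, and $\epsilon>0$, such that for every $f\in\mathbf A$:*

(i) *$\Phi_{wu}f\in G(O)$ for all $u\in U$;*

(ii) *$u\mapsto\pi\Phi_{wu}f$ is a submersion on $U$ whose range contains $O'$, and the image of Lebesgue measure on $U$ is at least $\epsilon$ times Lebesgue measure on $O'$.*

The updates may collapse some directions of this manifold. The next result says that this stops after $d$ steps.

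**Proposition 2.** *Suppose that $d<\infty$ and that $\Psi(wv)$ depends on $v$ for some $w\in\mathbf W_d$. Then Proposition 1 applies to almost every $w\in\mathbf W_d$, and there is a non-empty open set $O''\subset O'$ with the following property. For each $s_*\in O''$ there are a word $c=wuc'$, with $u\in U$, and an analytic map $\phi:O\to O$ such that*
$$\Phi_c\circ G=G\circ\phi,\qquad\phi(s_*)=s_*,$$
*and all eigenvalues of $D\phi(s_*)$ have modulus in $(0,1)$.*

Both propositions are proved in Appendix B.

### 2.3. Classification of finite-dimensional filters

The central step is proved in Appendix C.

**Proposition 3.** *In the situation of Proposition 2, $G(O)$ spans a finite-dimensional subspace of $\mathcal H$.*

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

(a) *The dimension $d$ is finite.*

(b) *The filter has finite rank with some delay.*

(c) *There are $\zeta\in\mathbf S^+$, an integer $d'$ and continuous maps $S_n:\mathbf W_n\to\mathbb R^{d'}$ such that, for every $n$, $\Phi_w\zeta$ depends on $w\in\mathbf W_n$ only through $S_n(w)$.*

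*In that case the delay can be taken equal to $d$, and $d\le d'$.*

The statistics in (c) need not be recursive, and no regularity is required of the map which recovers the filter from them.

**Proof.** (c)⇒(a). Let $k\le d$ be an integer. By Lemma 2, $w\mapsto\Phi_w\zeta$ is injective on a $k$-dimensional disc in some $\mathbf W_n$. Then so is $S_n$, and invariance of domain gives $k\le d'$. The disc can be placed in any non-empty open set, so (c) is only needed for words with letters in the unit ball.

(a)⇒(b). If $\Psi(wv)$ is independent of $v$ for every $w\in\mathbf W_d$, then $\dim L_wV=1$ for these $w$. Otherwise take $w$ as in Proposition 2, and let $E$ be the finite-dimensional span of $G(O)$. For $f\in\mathbf R$, we have $L_{wu}f\in E$ for $u\in U$, hence for all $u\in\mathbf W_n$ by analyticity. Every element of $\mathbf R$ has the form $\Phi_uf$ with $u\in\mathbf W_n$ and $f\in\mathbf R$, so $L_wV\subset E$.

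It follows that, for some $r$, the closed set $\{w\in\mathbf W_d:\dim L_wV\le r\}$ has positive measure. For $\varphi_0,\dots,\varphi_r\in V$, the analytic function $w\mapsto L_w\varphi_0\wedge\dots\wedge L_w\varphi_r$ vanishes on that set, and therefore everywhere.

(b)⇒(c). We use a generic projection, as in Mañé (1981). Suppose that $\dim L_wV\le r$ on $\mathbf W_m$, and put $k=mp+r$. Fix a dense sequence $(\varphi_i)$ in $V$. Each $L_wV$ is spanned by $r$ of the $L_w\varphi_i$. Hence $\bigcup_wL_wV\setminus\{0\}$ is a countable union of compact sets, each a Lipschitz image of a compact subset of $\mathbb R^k$.

Let $\pi:\mathcal H\to\mathbb R^{k+1}$ have independent rows with a non-degenerate Gaussian law on $\mathcal H$. Cover one of the compact sets by $O(\varepsilon^{-k})$ balls of radius $\varepsilon$. The probability that $\|\pi\|\le C$ and that $\pi$ vanishes somewhere on this set is $O(\varepsilon^{-k}\varepsilon^{k+1})$, hence zero. So almost every $\pi$ is injective on every $L_wV$.

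Take $\zeta=f_\circ$ and $S_n(wv)=(w,\pi\Psi(wv))$ with $|w|=m$. For $n<m$, use the word itself, padded with zeros. □

Condition (b) is often easy to rule out.

**Corollary 1.** (i) *If $Q^\dagger$ is injective on $\mathcal H$, then $d<\infty$ if and only if $\dim V<\infty$. In that case $h$ takes finitely many values, up to a $\gamma$-null set.*

(ii) *If $h$ is one-to-one, then $d<\infty$ if and only if, for some $m$, the operators $L_w$, $w\in\mathbf W_m$, have bounded finite rank on $\mathcal H$.*

**Proof.** The density $f_\circ$ is bounded away from $0$ and $\infty$ (Appendix A). The functions $e^{t\cdot h}$, $t\in\mathbb R^p$, are total among the square-integrable functions of $h$.

In (i), each $L_w$ is injective, so $\dim L_wV=\dim V$. If this is finite, the relation $L_tf_\circ\in V$ shows that the $e^{t\cdot h}$ span a finite-dimensional space, which gives the last claim.

In (ii), the functions $e^{t\cdot h-h_0}f_\circ$ are total in $\mathcal H$. Thus $Q^\dagger\mathcal H\subset\overline V$ and $L_{wt}\mathcal H\subset L_w\overline V$, and Theorem 1 applies. □

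To compute a likelihood it is enough to predict future observations, which may require less than the whole filter. The classification holds for this problem too. Let $f_{\rm st}$ be the invariant density of $Q$, and put $\mathcal L(w)=\int L_wf_{\rm st}\,d\gamma$. Up to the factors $g_0(y_i)$, this is the stationary density of the observations.

**Corollary 2.** *Suppose that there are continuous maps $S_n:\mathbf W_n\to\mathbb R^{d'}$ such that the conditional law of the future, given by $u\mapsto\mathcal L(uv)/\mathcal L(v)$, depends on $v\in\mathbf W_n$ only through $S_n(v)$. Then there are $r<\infty$ and functions $a_i,b_i$ such that*
$$\mathcal L(uwv)=\sum_{i=1}^ra_i(u,w)\,b_i(w,v)$$
*for all $w\in\mathbf W_{d'}$ and all words $u,v$.*

**Proof.** Let $\mathcal N=\{f\in\mathcal H:\int L_uf\,d\gamma=0\text{ for all words }u\}$, the empty word included. This closed subspace is invariant under every $L_t$. The operators, the integral, and the assertions of Lemma 1 for densities in $\mathcal H$ therefore pass to the Hilbert space $\mathcal H/\mathcal N$.

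The proof of (c)⇒(a)⇒(b), including Propositions 1–3 with $f\in\mathbf R$, uses no other property of the model. The hypothesis is (c) in the quotient, with $\zeta=f_{\rm st}$. So the image of $L_w\overline V$ in $\mathcal H/\mathcal N$ has bounded dimension for $w\in\mathbf W_{d'}$.

Finally, $Q^\dagger=\int L_{T(y)}g_0(y)\,d\nu(y)$ in the weak sense, so $Q^\dagger$ preserves $\overline V$. Hence $f_{\rm st}=\lim_n(Q^\dagger)^nf_\circ$ lies in $\overline V$, and so does $L_vf_{\rm st}$. Expanding $L_{wv}f_{\rm st}$ in a basis of $L_w\overline V$ modulo $\mathcal N$ gives the formula. □

### 2.4. Examples

**Example 1** *Sampled diffusions.* Let $Q$ be the transition kernel, over a fixed positive time, of a smooth elliptic diffusion with arbitrary drift on a compact connected manifold. Its density is continuous and positive, so Assumption 1 holds. The semigroup is analytic, so $Q^\dagger$ is injective. By Corollary 1, $d=\infty$ whenever a non-constant continuous function of $X_n$ is observed in additive Gaussian noise.

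**Example 2** *The delay is needed.* Let $\mathbf K=[0,1]^2$ with Lebesgue measure. Observe $h(x)=x_1+x_2$ in standard Gaussian noise, so that $h_0=h^2/2$. Put $k(x,x')=e^{x_1x_2'}$ and
$$q(x,x')=\frac{e^{h_0(x)}k(x,x')\chi(x')}{\kappa\chi(x)}, \tag{2}$$
where $\kappa$ and $\chi>0$ are the Perron eigenvalue and eigenfunction of the kernel $e^{h_0(x)}k(x,x')$. This is a continuous positive transition density.

After one step, $f_n^\zeta/\chi$ depends on the second coordinate only. Consequently, for $n\ge1$,
$$f_{n+1}^\zeta(x')\propto\chi(x')\int_0^1e^{(Y_n+x_2')u}\,du.$$
Here $d=1$, and the filter has rank one with delay one. These functions are linearly independent for distinct values of $Y_n$, so $\dim V=\infty$ and delay zero is impossible.

**Example 3** *Assumption 1 is needed.* Let $\mathbf K=[-1,1]$ and $h(x)=x$, with the same noise. Use (2) with $k(x,x')=\mathbb 1\{|2x-x'|\le1\}$. This kernel is irreducible and Hilbert–Schmidt, so the Perron eigenfunction exists and is positive on $(-1,1)$. The transitions from $\pm1$ may be defined arbitrarily.

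Direct integration shows that the densities proportional to $\chi(x)e^{sx}$ are preserved by the filter, with $s_{n+1}=(s_n+Y_n)/2$. The state space is compact and $h$ is bounded, yet this one-dimensional filter has infinite rank at every delay.

**Example 4** *The exponential family is needed.* Let $\mathsf p_s(x)=(1-|s|^2)/|x-s|^2$ be the Poisson kernel on the unit circle $\mathbb T\subset\mathbb C$. Let $g_0$ be the standard normal density, and put $b(y)=\frac12\tanh y$ and $\chi=\int\mathsf p_{b(y)}g_0(y)\,dy$. On $\mathbf K=\mathbb T^2$ with the uniform law, define
$$q(x,x')=\mathsf p_{(x_1+x_2)/4}(x_1')\,\chi(x_2'),\qquad g(y|x)=g_0(y)\,\frac{\mathsf p_{b(y)}(x_2)}{\chi(x_2)}.$$
Assumption 1 holds, and $g$ is positive and analytic. Since $s\mapsto\mathsf p_s(x)$ is harmonic, the densities $\mathsf p_s(x_1)\chi(x_2)$ are preserved, with $s_{n+1}=(s_n+b(Y_n))/4$. Again the filter is one-dimensional and has infinite rank at every delay.

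## 3. Total variation ergodicity of the extended Markov chain

Consider two models, indexed by $\theta$ and $\theta^*$, which satisfy Assumptions 1 and 2 with the same $\gamma$, $\nu$ and $T$. The pair $(X_n,Y_n)$ follows the model $\theta^*$, and $T$ is normalized for that model. By condition (c) of Theorem 1, finite rank does not depend on the normalization.

The extended chain of Douc and Matias (2001) is $Z_n=(X_n,Y_n,F_n,F_n^*)$, where
$$F_{n+1}=\Phi^\theta_{T_n}F_n,\qquad F^*_{n+1}=\Phi^{\theta^*}_{T_n}F^*_n.$$
Its state space is $\mathbf E=\mathbf K\times\mathcal Y\times(\mathbf S^+)^2$, and its kernel is denoted by $\Pi_\theta$. Let $\mathbf A_2$ be the $L_1$-closure of the set of pairs $(\Psi^\theta(w),\Psi^{\theta^*}(w))$. Then $\mathbf E_0=\mathbf K\times\mathcal Y\times\mathbf A_2$ is closed and absorbing.

The chain has a unique invariant law $\lambda_\theta$, carried by $\mathbf E_0$. Douc and Matias prove existence and uniqueness under a moment condition, which can be avoided here by the following standard argument. Each $\Phi_t$ is non-expansive in Hilbert's projective metric. A block of $m_0$ letters in the unit ball has an image of uniformly bounded diameter and contracts by a fixed factor (Birkhoff 1957). Such blocks occur infinitely often, almost surely.

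For stationary two-sided observations, the nested sets $\Phi_{T_{-1}\cdots T_{-n}}\mathbf S^+$ therefore have $L_1$-diameters tending to zero, for both models. Their limits define a stationary version of $Z$ in $\mathbf E_0$. In any stationary version the filters must equal these limits, which gives uniqueness.

**Theorem 2.** (i) *If both filters have finite rank with some delay, then*
$$\sup_{z\in\mathbf E_0}\|\Pi_\theta^n(z,\cdot)-\lambda_\theta\|_{TV}\le C\rho^n.$$

(ii) *If one of the filters does not, its law under $\lambda_\theta$ gives mass zero to every Borel set of finite Hausdorff dimension in $L_1(\gamma)$. Moreover, $\Pi_\theta^n(z,\cdot)$ and $\lambda_\theta$ are mutually singular for every $z\in\mathbf E$ and every $n$.*

**Proof.** (i) The map $w\mapsto(\Psi^\theta(w),\Psi^{\theta^*}(w))$ has bounded rank. If the rank is zero, $\mathbf A_2$ is a point and the result follows from Assumption 1. Otherwise apply Proposition 1, with $w$ empty, to the pair of filters. This is legitimate because its proof uses only analyticity and Lemma 1(i)–(ii).

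Start from $z\in\mathbf E_0$. Then $(F_1,F_1^*)$ is a fixed element of $\mathbf A_2$, and $(F_{n+1},F_{n+1}^*)$ is its image under the word $T_n\cdots T_1$. Given the hidden chain and $Y_{n+1}$, this word has a density on $U$ bounded below by a positive constant. Proposition 1 and Assumption 1 yield $\epsilon'>0$ such that
$$\Pi_\theta^{n+1}(z,\cdot)\ge\epsilon'\,\big[\gamma(dx)\,g_{\theta^*}(y|x)\,\nu(dy)\big]\otimes G_*(\mathrm{Leb}|_{O'}),\qquad z\in\mathbf E_0.$$
This is Doeblin's condition, and Theorem 16.2.4 of Meyn and Tweedie (1993) applies.

(ii) Suppose that the filter in question is $F$; the other case is identical. By Theorem 1, its dimension is infinite. Let $\Sigma$ be a Borel set of Hausdorff dimension less than an integer $k$, and take $n$ from Lemma 2.

Fix $\zeta$. Near almost every $w\in\mathbf W_n$, some bounded linear map $\pi:L_1(\gamma)\to\mathbb R^k$ makes $w\mapsto\pi\Phi_w^\theta\zeta$ a submersion. Since $\pi\Sigma$ is Lebesgue-null, so is $\{w:\Phi^\theta_w\zeta\in\Sigma\}$. The word $T_n\cdots T_1$ has a density, so $\Pi_\theta^{n+1}(z,\{F\in\Sigma\})=0$ for all $z$. By invariance, $\lambda_\theta(F\in\Sigma)=0$.

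On the other hand, given $Z_0=z$, the filter $F_j$ lies in a smooth image of $\mathbf W_j$. This is a $\sigma$-compact set of Hausdorff dimension at most $jp$, which proves singularity. □

**Remark 2.** The restriction to $\mathbf E_0$ in (i) cannot be removed. If $\theta=\theta^*$ and $Q^\dagger$ is injective, $\lambda_\theta$ is carried by $\{F=F^*\}$, and this set is never reached from outside. Case (ii) includes all the models of Example 1. For them, the Lipschitz ergodicity of Douc and Matias cannot be strengthened to total variation convergence from any starting point.

## Appendix A. Regularity of the prediction filter

**Proof of Lemma 1.** Assumption 1 gives
$$\gamma Q\le q_-^{-1}\gamma Q^{m_0+1}\le(q_+/q_-)\gamma.$$
Hence $Q^\dagger$ is bounded on $L_1$ and $L_\infty$, and so on $\mathcal H$. The first assertion follows because $h$ is bounded.

(i) We have $q_-\gamma\le Q^n(x,\cdot)\le q_+\gamma$ for all $n\ge m_0$. Thus $L_c$ is an integral operator whose kernel is bounded above and away from zero. In particular it is Hilbert–Schmidt. The ratio of the kernels of $L_b$ and $L_c$ tends uniformly to one as $b\to c$.

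(ii) For such a kernel, the Perron–Frobenius theorem of Birkhoff (1957) gives $\kappa>0$, a density $f_c$ and a function $\chi_c$, both bounded above and away from zero, such that $L_cf_c=\kappa f_c$ and
$$\Big\|\kappa^{-n}L_c^nf-f_c\int\chi_cf\,d\gamma\Big\|_\infty\le C\rho^n\|f\|_1.$$
This gives the first bound. The second follows from the identity
$$D\Phi_c^n(f_c)f=\kappa^{-n}\Big(L_c^nf-f_c\int L_c^nf\,d\gamma\Big).$$

(iii) Writing the product of operators as an integral over hidden paths $\omega$, we get
$$L_{cv}f=\int e^{v\cdot H(\omega)}k(\omega,\cdot)\,\mu(d\omega).$$
Here $\mu$ is a finite positive measure, $H$ is bounded, and the $k(\omega,\cdot)$ are uniformly bounded probability densities. So $\Phi_{cv}f$ is the mean of $k$ under the probability $\mu_v\propto e^{v\cdot H}\mu$.

Its derivative in the direction $v'$ is the covariance of $k$ and $v'\cdot H$. The norm of this covariance is at most $C$ times the standard deviation of $v'\cdot H$, which is bounded. Under $\mu_{v+zv'}$, the variable $v'\cdot H$ converges in probability to its $\mu$-essential supremum as $z\to+\infty$, so its standard deviation tends to zero. □

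## Appendix B. Local coordinates

**Proof of Proposition 1.** Choose a word $a_0$, with letters in the open unit ball, at which $a\mapsto\Psi(wa)$ has rank $\delta$. Choose $\pi$ and a splitting of the coordinates $a=(a',a'')$, with $a'\in\mathbb R^\delta$, such that $D_{a'}\pi\Phi_{wa}f$ is invertible at $(a_0,f_\circ)$. By the inverse function theorem,
$$\Theta(a,f)=(\pi\Phi_{wa}f,\ a'',\ f)$$
is an analytic diffeomorphism, with bounded derivative, from a neighbourhood of $(a_0,f_\circ)$ onto a product of balls $O\times A''\times B_0$, where $B_0\subset\mathcal H$. Let $\widetilde G(s,a'',f)$ be the value of $\Phi_{wa}f$ at $\Theta^{-1}(s,a'',f)$.

Take a small product of balls $A\times B_1$ around $(a_0,f_\circ)$ in the domain of $\Theta$. Its image contains a product of balls $O'\times A_1''\times B_2$ around $\Theta(a_0,f_\circ)$. By Lemma 1(i)–(ii), there are $j\ge m_0$ and a small ball $B$ around the word $0^j$ such that $\Phi_b\mathbf S^+\subset B_2$ for all $b\in B$. Put $U=A\times B$.

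For any $N$, consider the map
$$(s,a'',b,v)\mapsto\widetilde G(s,a'',\Psi(bv))$$
on the connected set $O\times A''\times B\times\mathbf W_N$. It factors through $\Psi(w\,\cdot)$, so its rank is at most $\delta$. Its composition with $\pi$ equals $s$. Hence $\pi$ is injective on the range of its differential, and its partial derivatives in $(a'',b,v)$, which are annihilated by $\pi$, vanish.

The map therefore equals $G(s):=\widetilde G(s,a_0'',f_\circ)\in\mathbf R$. By continuity, $\widetilde G(s,a'',\Phi_bf)=G(s)$ for all $f\in\mathbf A$. This proves (i).

The derivative of $\pi\Phi_{wab}f$ in $a'$ is invertible on $U$. For fixed $(a'',b)\in A_1''\times B$, the map $a'\mapsto\pi\Phi_{wab}f$ is injective, has a uniformly bounded Jacobian, and covers $O'$. A change of variables proves (ii). □

**Proof of Proposition 2.**

*Step 1. The ranks stabilize.* Let $d_m$ be the supremum of $\operatorname{rank}D_v\Psi(wv)$ over $w\in\mathbf W_m$ and all words $v$. Then $d_0=d$, and the chain rule gives $d_{m+1}\le d_m$. Since words can be padded with zeros, the rank $d_m$ is attained at almost every $(w,v)$ once $|v|$ is large.

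Suppose that $d_{m+1}=d_m$. For large $N$ and almost every $(t,w,w',v)\in\mathbf W_1\times\mathbf W_m\times\mathbf W_j\times\mathbf W_N$, both $D_{(w',v)}\Psi(ww'v)$ and $D_{(w',v)}\Psi(tww'v)$ have rank $d_m$. So $D\Phi_t$ is injective on the range of the former. That range contains the range of $D_v\Psi(ww'v)$, which has dimension $d_{m+j}$. Hence $d_{m+j+1}=d_{m+j}$ for every $j$.

It follows that $d_m$ has a constant value $\delta$ for $m\ge d$. By hypothesis, $\delta\ge1$.

*Step 2. Two charts.* By Step 1 and Fubini's theorem, almost every $(w,\bar w)\in\mathbf W_d^2$ has the following property. For every $n$ and all large $N$, the derivatives $D_v\Psi(wu\bar wv)$ and $D_v\Psi(\bar wuwv)$ have rank $\delta$ at almost every $(u,v)\in\mathbf W_n\times\mathbf W_N$.

Proposition 1 then applies to $w$ and to $\bar w$, with the same $\delta$. We mark the objects attached to $\bar w$ with a bar. For $u\in U$ and $\bar u\in\bar U$, there are analytic maps $\sigma_u:\bar O\to O$ and $\bar\sigma_{\bar u}:O\to\bar O$ such that
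$$\Phi_{wu}\circ\bar G=G\circ\sigma_u,\qquad\Phi_{\bar w\bar u}\circ G=\bar G\circ\bar\sigma_{\bar u}.$$
If $v$ begins with a word of $\bar U$, then $\Psi(wu\bar wv)=G(\sigma_u(\bar\pi\Psi(\bar wv)))$. Therefore $\det D\sigma_u(\bar s)$ does not vanish identically. By analyticity, it is non-zero on a dense open subset of $U\times\bar O$.

*Step 3. A closed loop.* The map $(u,\bar s)\mapsto(\sigma_u(\bar s),\bar s)$ is a submersion whose range contains $O'\times\bar O'$. Thus, for all $(s,\bar s)$ in a dense open subset of $O'\times\bar O'$, some $\sigma_u$ sends $\bar s$ to $s$ with an invertible derivative. The same holds in the other direction.

Let $O''$ be the projection onto $O'$ of the intersection of these two dense open sets. For $s_*\in O''$, choose corresponding $u$ and $\bar u$, and put $c=wu\bar w\bar u$ and $\phi=\sigma_u\circ\bar\sigma_{\bar u}$. Then $\phi$ fixes $s_*$ with an invertible derivative, and $G(s_*)=f_c$. By Lemma 1(ii),
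$$D\phi(s_*)^n=\pi\,D\Phi_c^n(f_c)\,DG(s_*)=O(\rho^n).\qquad\square$$

## Appendix C. Finiteness of the rank

**Proof of Proposition 3.**

*Step 1. Wronskians.* Let $\mathcal O$ be the ring of real-analytic functions on $O$, and let $\xi$ be a $\delta\times\delta$ matrix of indeterminates with columns $\xi_1,\dots,\xi_\delta$. The operators $\nabla_i=\sum_j\xi_{ji}\,\partial/\partial s_j$ are commuting derivations of $\mathcal O[\xi]$ and of its field of fractions $\mathbb F$. For $\alpha\in\mathbb N^\delta$, put $G_\alpha(s,\xi)=\nabla^\alpha G(s)$.

Order $\mathbb N^\delta$ by total degree and then lexicographically. Let $I$ be the set of $\alpha$ for which $G_\alpha$ is not an $\mathbb F$-linear combination of its predecessors. Write
$$I_k=\{\alpha\in I:|\alpha|\le k\},\qquad N_k=\#I_k.$$
Differentiating a linear relation shows that the complement of $I$ is stable under addition of elements of $\mathbb N^\delta$. By Dickson's lemma it has finitely many minimal elements. Choose a relation for each of them, and let $P\in\mathcal O[\xi]\setminus\{0\}$ be a common denominator of their coefficients, multiplied by $\det\xi$.

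The ring $\mathcal O[\xi][1/P]$ is stable under the $\nabla_i$ and contains the entries of $\xi^{-1}$. Differentiation of the chosen relations and induction along the order give the following property.

> (P) Every partial derivative of $G$ of order at most $k$ is a linear combination of the $G_\alpha$, $\alpha\in I_k$, with coefficients in $\mathcal O[\xi][1/P]$.

Let $E_k(s)$ be the span of the partial derivatives of $G$ at $s$ of order at most $k$. If $P(s,\xi)\neq0$, it is spanned by the $G_\alpha(s,\xi)$, $\alpha\in I_k$. If $I$ is finite, all derivatives of $G$ at some point lie in one finite-dimensional space, and the proposition follows by analyticity. **We suppose that $I$ is infinite and derive a contradiction.**

Define, in the Hilbert space $\bigwedge^{N_k}\mathcal H$,
$$\Omega_k(s,\xi)=\bigwedge_{\alpha\in I_k}G_\alpha(s,\xi).$$
Its factors are independent over $\mathbb F$, so it is not identically zero. It is homogeneous in each column of $\xi$, of total degree $M_k=\sum_{\alpha\in I_k}|\alpha|$. Since $I$ is infinite and has finitely many elements of each degree,
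$$M_k/N_k\to\infty. \tag{3}$$

If $F(\eta)=\varrho(\eta)G(s(\eta))$, with $\eta\in\mathbb R^\delta$, $\varrho$ scalar and $\varrho,s$ smooth, then
$$\bigwedge_{\alpha\in I_k}\partial^\alpha F(\eta)=\varrho(\eta)^{N_k}\,\Omega_k(s(\eta),Ds(\eta)). \tag{4}$$
Indeed, $\partial^\alpha F-\varrho\,G_\alpha(s,Ds)\in E_{|\alpha|-1}(s)$, with $E_{-1}=\{0\}$. This gives (4) by triangularity when $P(s,Ds)\ne0$. Both sides are continuous functions of the jet of $(\varrho,s)$ at $\eta$, and jets with $P\ne0$ are dense, so (4) always holds.

Avoiding a null set, choose $s_*\in O''$ such that none of the polynomials $P(s_*,\cdot)$ and $\Omega_k(s_*,\cdot)$, $k\ge0$, is identically zero. Take $c$ and $\phi$ from Proposition 2. For a suitable norm, $\phi$ extends to a holomorphic contraction of a complex ball centred at $s_*$.

*Step 2. Normalization.* Fix $k$. Choose $\xi^0$ with $\Omega_k(s_*,\xi^0)\ne0$, and put $\omega(s)=\Omega_k(s,\xi^0)$. For $s$ near $s_*$, the space $E_k(s)$ has dimension $N_k$, and $\omega(s)$ spans the line $\bigwedge^{N_k}E_k(s)$.

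We have $L_cG(s)=\kappa(s)G(\phi(s))$ for an analytic function $\kappa>0$. Let $\widehat L=\bigwedge^{N_k}L_c$, which is a compact operator. Applying (4) to $F(\eta)=L_cG(s+\xi\eta)$ gives
$$\widehat L\,\Omega_k(s,\xi)=\kappa(s)^{N_k}\,\Omega_k(\phi(s),D\phi(s)\xi). \tag{5}$$
Hence $\widehat L\omega(s)=\mu(s)\omega(\phi(s))$ near $s_*$, with $\mu$ analytic. Since $D\phi(s_*)$ is invertible, the right-hand side of (5) is not identically zero at $s_*$. So $\Lambda=\mu(s_*)$ is non-zero.

The product $\chi(s)=\prod_{n\ge0}[\mu(\phi^n(s))/\Lambda]$ converges uniformly on a complex neighbourhood of $s_*$ to a function without zeros. The section $\widetilde\omega=\omega/\chi$ satisfies
$$\widehat L\widetilde\omega(s)=\Lambda\widetilde\omega(\phi(s)).$$

Let $R$ be the spectral projection of $\widehat L$ for the eigenvalue $\Lambda$. It has finite rank and fixes $\widetilde\omega(s_*)$. The vector $x(s)=R(\widetilde\omega(s)-\widetilde\omega(s_*))$ satisfies $(\widehat L/\Lambda)^nx(s)=x(\phi^n(s))$, which tends to zero exponentially fast. But $\widehat L/\Lambda$ is unipotent on the range of $R$, so its inverse powers there grow at most polynomially. Thus $x(s)=0$.

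Consequently there is a bounded linear functional $\ell_k$ with $\ell_k(\widetilde\omega(s))=1$ for all $s$ near $s_*$. Put $\Delta_k=\ell_k(\Omega_k)\in\mathcal O[\xi]$. Near $s_*$ we have $\Omega_k=\Delta_k\widetilde\omega$, and (5) becomes
$$\Lambda\,\Delta_k(s,\xi)=\kappa(s)^{N_k}\Delta_k(\phi(s),D\phi(s)\xi).$$
Note that $N_0=1$, and that $\Delta_0$ depends on $s$ only and does not vanish at $s_*$. The functions $J_k=\Delta_k/\Delta_0^{N_k}$ therefore satisfy, near $s_*$,
$$J_k(\phi(s),D\phi(s)\xi)=\Lambda_k'\,J_k(s,\xi) \tag{6}$$
for some constants $\Lambda_k'\ne0$.

*Step 3. Factorization.* Let $\mathcal O_*$ be the ring of real-analytic germs at $s_*$. The ring $\mathcal O_*[\xi]$ has unique factorization, and its units are those of $\mathcal O_*$.

By (P), we have $\omega=(\widetilde P/P^j)\,\Omega_k$ for some $j$ and some $\widetilde P\in\mathcal O[\xi]$. Applying $\ell_k$ gives $\chi P^j=\widetilde P\Delta_k$. So every $J_k$ divides a power of the same element $P$. Only finitely many primes $P_1,\dots,P_b$ can therefore occur in the $J_k$, and
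$$J_k=\varepsilon_k\prod_{i=1}^bP_i^{m_{ki}},$$
where $\varepsilon_k$ is a unit.

Each $P_i$ is homogeneous in each column of $\xi$, being a factor of such a polynomial. Its total degree is positive: a prime free of $\xi$ vanishes at $s_*$, and so cannot divide $P$. Write $m_k=(m_{ki})_i$ and $|m_k|=\sum_im_{ki}$. Then $M_k\le|m_k|\deg P$, and (3) yields
$$N_k/|m_k|\to0. \tag{7}$$

Choose a finite set of indices $\mathcal I$ such that $(m_l)_{l\in\mathcal I}$ is a basis of the rational span of all the $m_k$. Write $m_k=\sum_{l\in\mathcal I}c_{kl}m_l$, and let $n_k\ge1$ be an integer clearing the denominators of the $c_{kl}$. We claim that
$$J_k^{n_k}=C_k\prod_{l\in\mathcal I}J_l^{n_kc_{kl}} \tag{8}$$
for some constant $C_k\neq0$. The ratio of $J_k^{n_k}$ to the product is a unit $\varepsilon(s)$. By (6), $\varepsilon\circ\phi$ is a constant multiple of $\varepsilon$. Evaluation at $s_*$ shows that the multiple is one, and iteration of $\phi$ then shows that $\varepsilon$ is constant.

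Pass to a subsequence along which $m_k/|m_k|$ converges to a probability vector $(a_i)$. Along it, $c_{kl}/|m_k|$ converges to some $c_l$, and $\sum_lc_lm_{li}=a_i$. Choose a neighbourhood $O_*\subset O$ of $s_*$ on which $\Delta_0\ne0$, the coefficients of the $P_i$ are bounded, and the factorizations of the $J_l$, $l\in\mathcal I$, hold with $\log|\varepsilon_l|$ bounded. For $s\in O_*$, wherever none of these $J_l$ vanishes,
$$\sum_{l\in\mathcal I}c_l\log|J_l(s,\xi)|\le C+\sum_{i=1}^ba_i\log|P_i(s,\xi)|. \tag{9}$$
Fix a column index $i_0$ such that some $P_i$ with $a_i>0$ has positive degree in $\xi_{i_0}$. The right-hand side of (9) is bounded above when $\xi$ is bounded. It tends to $-\infty$ if, in addition, $\xi_{i_0}\to0$.

*Step 4. Entire functions.* By Lemma 1(ii), choose $j\ge1$ such that $\pi\Phi_c^j\mathbf S^+\subset O_*$. The word $c^j$ begins with $wu$ for some $u\in U$, so Proposition 1(i) gives
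$$\Phi_c^j\mathbf R\subset G(O_*). \tag{10}$$

By Proposition 1(ii), there is $u_*\in U$ with $\Psi(wu_*)=G(s_*)$. On $U$ we have $\pi\Psi(c^jwu)=\phi^j(\pi\Psi(wu))$, so this map is a submersion at $u_*$, with value $s_*$. Choose $\xi_*$ with $P(s_*,\xi_*)\ne0$. There is then an affine map $u:\mathbb R^\delta\to\mathbf W_n$, with $u(0)=u_*$, for which
$$s(\eta)=\pi\Psi(c^jw\,u(\eta))$$
satisfies $s(0)=s_*$ and $Ds(0)=\xi_*$.

Put $F(\eta)=L_{c^jw\,u(\eta)}f_\circ$. By (10), for *every* $\eta\in\mathbb R^\delta$ we have $s(\eta)\in O_*$ and $F(\eta)=\varrho(\eta)G(s(\eta))$, with $\varrho>0$. By Lemma 1, $F$ is entire and $\|F(\eta)\|\le Ce^{\tau|\eta|}$ on $\mathbb C^\delta$ for some $\tau$. By Cauchy's estimates, each derivative of $F$ satisfies such a bound with the same $\tau$.

Let $\mathbf e$ be the $i_0$th coordinate vector, and define
$$A_k(z)=\ell_k\Big(\bigwedge_{\alpha\in I_k}\partial^\alpha F(z\mathbf e)\Big),\qquad B_k=A_k/A_0^{N_k},\qquad z\in\mathbb C.$$
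The function $A_k$ is entire, and $|A_k(z)|\le C_k'e^{\tau N_k|z|}$. By (4), $A_k(z)=\varrho^{N_k}\Delta_k(s,Ds)$, evaluated at $z\mathbf e$, for real $z$. In particular $A_k(0)\ne0$, because $\Delta_k$ divides a power of $P$. We also obtain
$$B_k(z)=J_k(s(z\mathbf e),Ds(z\mathbf e)),\qquad z\in\mathbb R. \tag{11}$$
Thus (8) holds with $B$ in place of $J$ for small real $z$, and hence as an identity of meromorphic functions on $\mathbb C$. Taking logarithms,
$$\log|B_k|=\sum_{l\in\mathcal I}c_{kl}\log|B_l|+\text{constant}. \tag{12}$$

*Step 5. The contradiction.* Let
$$\psi=\sum_{l\in\mathcal I}c_l\log|B_l|.$$
It is finite at $0$. We establish three further properties, with limits in $k$ taken along the subsequence of Step 3.

First, $\psi$ is subharmonic on $\mathbb C$. Near any $z_0$ it is the sum of a harmonic function and $\beta\log|z-z_0|$, where, by (12) and (7),
$$\beta=\lim_k\frac{\operatorname{ord}_{z_0}B_k}{|m_k|}\ge-\lim_k\frac{N_k\operatorname{ord}_{z_0}A_0}{|m_k|}=0.$$
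In particular, $\psi$ extends continuously, with values in $[-\infty,\infty)$, across the zeros and poles of the $B_l$.

Second, $\psi^+(z)=o(|z|)$. Consider the seminorm
$$\mathsf N(v)=\limsup_{r\to\infty}\frac1{2\pi r}\int_0^{2\pi}|v(re^{i\vartheta})|\,d\vartheta,$$
which vanishes on constants. The mean of $\log|A_k|$ over a circle centred at $0$ is at least $\log|A_k(0)|$. With the upper bound on $A_k$, this gives $\mathsf N(\log|A_k|)\le2\tau N_k$. Hence $\mathsf N(\log|B_k|)\le4\tau N_k$. By (12),
$$\mathsf N(\psi)\le\frac{4\tau N_k}{|m_k|}+4\tau\sum_{l\in\mathcal I}\Big|c_l-\frac{c_{kl}}{|m_k|}\Big|N_l\longrightarrow0.$$
By the Poisson inequality, $\psi(z)$ is at most three times the mean of $|\psi|$ over the circle of radius $2|z|$. This proves the claim.

Third, $\psi$ is bounded above on $\mathbb R$, and $\psi(z)\to-\infty$ as $z\to+\infty$. Indeed, by Lemma 1(iii), the matrix $Ds(z\mathbf e)$ is bounded for real $z$, and its $i_0$th column tends to zero as $z\to+\infty$. Both assertions follow from (9) and (11), first outside a discrete set and then everywhere by continuity.

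The Phragmén–Lindelöf principle states that a subharmonic function on a half-plane, bounded above on the boundary and with positive part $o(|z|)$, is bounded above (Ransford 1995, Section 2.3). Applied to the upper and lower half-planes, it shows that $\psi$ is bounded above on $\mathbb C$. By Liouville's theorem for subharmonic functions, $\psi$ is constant. This is impossible, since $\psi(0)$ is finite and $\psi(z)\to-\infty$ as $z\to+\infty$. Hence $I$ is finite. □

## References

Bather, J.A. (1965) Invariant conditional distributions. *Ann. Math. Statist.*, **36**, 829–846.

Baum, L.E., Petrie, T., Soules, G. and Weiss, N. (1970) A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.*, **41**, 164–171.

Birkhoff, G. (1957) Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, **85**, 219–227.

Cartan, H. (1933) Sur les zéros des combinaisons linéaires de $p$ fonctions holomorphes données. *Mathematica (Cluj)*, **7**, 5–31.

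Chaleyat-Maurel, M. and Genon-Catalot, V. (2006) Computable infinite-dimensional filters with applications to discretized diffusion processes. *Stochastic Process. Appl.*, **116**, 1447–1467.

Chaleyat-Maurel, M. and Michel, D. (1984) Des résultats de non existence de filtre de dimension finie. *Stochastics*, **13**, 83–102.

Chigansky, P. and van Handel, R. (2010) A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.*, **20**, 2318–2345.

Douc, R. and Matias, C. (2001) Asymptotics of the maximum likelihood estimator for general hidden Markov models. *Bernoulli*, **7**, 381–420.

Emerson, J. (2026) Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663.

Ferrante, M. and Runggaldier, W.J. (1990) On necessary conditions for the existence of finite-dimensional filters in discrete time. *Systems Control Lett.*, **14**, 63–69.

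Fuh, C.-D. (2006) Efficient likelihood estimation in state space models. *Ann. Statist.*, **34**, 2026–2068.

Griffiths, P. and Harris, J. (1979) Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.*, **12**, 355–452.

Hamilton, J.D. (1989) A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica*, **57**, 357–384.

Hazewinkel, M., Marcus, S.I. and Sussmann, H.J. (1983) Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.*, **3**, 331–340.

Jensen, J.L. (2010) On some problems in the article *Efficient likelihood estimation in state space models*. *Ann. Statist.*, **38**, 1279–1281.

LeGland, F. and Mevel, L. (2000) Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems*, **13**, 63–93.

Lévine, J. and Pignié, G. (1986) Exact finite dimensional filters for a class of nonlinear discrete-time systems. *Stochastics*, **18**, 97–132.

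Mañé, R. (1981) On the dimension of the compact invariant sets of certain non-linear maps. In *Dynamical Systems and Turbulence*, Lecture Notes in Math. 898, pp. 230–242. Berlin: Springer-Verlag.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. London: Springer-Verlag.

Mokkadem, A. (1990) Propriétés de mélange des processus autorégressifs polynomiaux. *Ann. Inst. H. Poincaré Probab. Statist.*, **26**, 219–260.

Papaspiliopoulos, O. and Ruggiero, M. (2014) Optimal filtering and the dual process. *Bernoulli*, **20**, 1999–2019.

Ransford, T. (1995) *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

Riquier, C. (1910) *Les systèmes d'équations aux dérivées partielles*. Paris: Gauthier-Villars.

Runggaldier, W.J. and Spizzichino, F. (2001) Sufficient conditions for finite dimensionality of filters in discrete time: a Laplace transform-based approach. *Bernoulli*, **7**, 211–221.

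Sawitzki, G. (1981) Finite dimensional filter systems in discrete time. *Stochastics*, **5**, 107–114.

Yau, S.S.-T. and Hu, G.-Q. (2005) Classification of finite-dimensional estimation algebras of maximal rank with arbitrary state-space dimension and Mitter conjecture. *Internat. J. Control*, **78**, 689–705.
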